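\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cut}{\mathcal{C}}

\title{The Gain from Re-entering Arcs in the Search Game\\ on a Binary Tree with Unreliable Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alpern and Lidbetter solved a zero-sum search game on a binary tree in which a signal at each branch node names the Hider's branch correctly with probability $p$. Their Searcher must search depth-first, so she never enters an arc a second time. How far can the value be reduced if she may make $k$ such re-entries? We answer this up to a constant factor for every fixed $p\in(1/2,1)$, assuming that errors on the path to the Hider are independent and that the Hider chooses the signals off that path. Over all trees with at most $N$ leaves and arbitrary arc lengths, the largest factor by which the value can fall is of order
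\[
\min\bigl\{k^{\gamma}\sqrt{\log k},\ N^{\zeta}\sqrt{\log N}\bigr\}\qquad(k,N\ge2).
\]
Here $\gamma=1/\theta-2$, where $p^\theta+(1-p)^\theta=2^\theta$, and $\zeta=1-\log_2(1+2\sqrt{p(1-p)})$. We construct Hider strategies that prevent a larger gain on any tree, even if the Searcher sees all the signals in advance. A matching Searcher strategy shows that perfect binary trees are extremal for every $k$, up to a constant factor.
\end{abstract}

\section{Introduction}

The search game for an immobile Hider on a rooted tree was solved by \citet{Gal79}. Its value is the total length $\mu$ of the tree. Although the Searcher may take any route, she loses nothing by using only depth-first tours, which have the minimum length $2\mu$.

\citet{AL23} added a signal at every branch node of a binary tree. It points to the Hider's branch with probability $p$ and to the other branch with probability $q=1-p$. They found optimal strategies and showed that the value is
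\begin{equation}\label{eq:AL}
V_0=2q\mu+(p-q)D,
\end{equation}
where $D$ is a certain weighted mean of the distances from the root to the leaves. In their game, depth-first search is one of the rules. This rule is responsible for the term $2q\mu$: a Searcher who enters the wrong branch must finish it, however unpromising the remainder has become.

We determine how far (\ref{eq:AL}) can be improved as the rule is relaxed. The Searcher is given a budget of $k$ \emph{re-entries}, meaning outward traversals of arcs that she has entered before. The case $k=0$ is the game of Alpern and Lidbetter, and $k=\infty$ permits every route. With unit arcs the budget says that the tour has length at most $2\mu+2k$. One may think of a vehicle that must be able to cover the whole network and return, and that carries some spare fuel.

Two features of the signals that do not affect (\ref{eq:AL}) must now be specified. We take the errors on the path to the Hider to be independent. Alpern and Lidbetter allow any distribution for the signals off that path, so we seek guarantees that hold for all of them, and let the Hider choose these signals.

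For fixed $p$, our main result is that $k\ge2$ re-entries reduce the value by a factor of at most $O(k^\gamma\sqrt{\log k})$, whatever the size, shape and arc lengths of the tree. On a tree with $N\ge2$ leaves, the factor is also $O(N^\zeta\sqrt{\log N})$ for every $k$. The smaller of these two bounds is attained on perfect binary trees. In particular, on a large perfect tree with unit arcs, a bounded addition to the length of the tour reduces the value by any prescribed factor.

\section{Literature Review}

General accounts of search games can be found in \citet{AG03}. The question of when depth-first search is optimal was studied by \citet{AL20} for a known hiding distribution, and it arises in the work of \citet{GS20} on networks with randomly available arcs. \citet{ALP24} consider search games with a prediction on whose accuracy no probabilistic assumption is made. \citet{BFKR} study trees with permanently noisy advice, and find a noise threshold for efficient search. Their advice tends to point towards the target from every node, including nodes off its path, and their searcher has no budget of re-entries. \citet{ACHZ08} study the statistical problem of detecting a path of biased observations in a complete binary tree.

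In artificial intelligence, \citet{HG95} proposed \emph{limited discrepancy search}, which visits leaves in order of the number of times their paths contradict a heuristic. \citet{Korf96} reduced its repeated work, and \citet{Walsh97} gave a variant that concentrates on errors near the root. On a perfect binary tree, ordering the leaves amounts to guessing a string of independent errors. The growth rate $(\sqrt p+\sqrt q)^{2n}$ of the number of guesses for a string of length $n$ is due to \citet{Arikan96}. This is the source of our exponent $\zeta$, and we claim no novelty for the case of a perfect tree with $k=\infty$. Our use of square roots of probabilities in the lower bound also follows the guessing literature.

Our Searcher strategy combines limited discrepancy search with a partition of the tree of the kind introduced in source coding by \citet{Tunstall67}. To our knowledge, the dependence of the value on $k$ has not been determined before, nor has it been shown that perfect trees are extremal among all trees.

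\section{Illustration of the Results}

Fix $1/2<p<1$. Define $\theta,\gamma,\alpha$ and $\zeta$ by
\begin{equation}\label{eq:exponents}
(p/2)^\theta+(q/2)^\theta=1,\qquad \gamma=\frac1\theta-2,\qquad
2^\alpha=1+2\sqrt{pq},\qquad \zeta=1-\alpha .
\end{equation}
The sum $(p/2)^\theta+(q/2)^\theta$ is decreasing in $\theta$, equals $2$ at $0$ and is less than $1$ at $1/2$. So $0<\theta<1/2$. Also $0<\zeta<1$, and strict convexity of $z^{1/(2\theta)}$ gives
$2^{-\zeta/2}=\sqrt{p/2}+\sqrt{q/2}>2^{-\gamma/2}$, so that $\zeta<\gamma$. Some rounded values follow.
\[
\begin{array}{c|cccc}
p&2/3&0.9&0.99&0.999\\\hline
\gamma&0.043&0.384&1.241&2.092\\
\zeta&0.042&0.322&0.738&0.912
\end{array}
\]
We will show that the largest possible gain has the order of
\[
\Gamma(k,N)=\min\Bigl\{(k+2)^\gamma\sqrt{\ln(k+2)},\ N^\zeta\sqrt{\ln(N+1)}\Bigr\}.
\]

Let $B_n$ be the perfect binary tree with unit arcs and $2^n$ leaves. Once the signals are fixed, each node of $B_n$ is named by a word. The word has a $+$ for each step from the root that follows the signal, and a $-$ for each step that opposes it.

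\begin{example}
Take $B_3$ with $p=0.9$. Here $\mu=14$ and $D=3$, so the depth-first value (\ref{eq:AL}) is $5.2$. Suppose the Searcher follows the signals depth-first, except that she postpones the leaf ${+}{-}{-}$ until the end. She reaches the leaves at these times:
\[
\begin{array}{cccccccc}
{+}{+}{+}&{+}{+}{-}&{+}{-}{+}&{-}{+}{+}&{-}{+}{-}&{-}{-}{+}&{-}{-}{-}&{+}{-}{-}\\
3&5&9&15&17&21&23&29
\end{array}
\]
This route has two re-entries. Wherever the Hider is, the letters of his word are independently $+$ with probability $0.9$, so the expected search time is
\[
0.729(3)+0.081(5+9+15)+0.009(17+21+29)+0.001(23)=5.162<5.2 .
\]
\end{example}

With a larger budget the Searcher can divide $B_n$ into a number of blocks proportional to $k$, and search them in a good order. It turns out that she should roughly equalize the product of the probability of a block and its length. This product is multiplied by about $p/2$ or $q/2$ at each step, which explains (\ref{eq:exponents}). Most of our work goes into showing that no other route, on any tree, does substantially better.

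\section{Description of the Game}

Let $Q$ be a finite tree with root $O$, total length $\mu$ and $N$ leaves. The root has one or two children, and every other node has two or none. A node with two children is a \emph{branch node}. Arc lengths are non-negative, and leaf arcs have positive length. ``Beyond'' always refers to the direction away from $O$.

Every branch node carries a permanent signal naming one of its two branches. The Hider chooses a leaf $v$, together with the signals at the branch nodes that are not on the path from $O$ to $v$. Each signal on this path points towards $v$ with probability $p$, independently of the other signals.

The Searcher follows a unit speed tour from $O$, made of whole arcs, and learns each signal on reaching its node. If continued to its end, the tour visits every leaf and returns to $O$. She \emph{enters} an arc when she traverses it away from $O$, and each entry after the first is a \emph{re-entry}. Whatever the signals, her complete tour may contain at most $k$ re-entries in total, where $k\in\{0,1,\dots,\infty\}$. The payoff is the time $T(v)$ at which she first reaches $v$. Both players may randomize, and $V_k=V_k(Q)$ denotes the value.

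For $k=0$ the value is (\ref{eq:AL}). Indeed, the Searcher strategy of \citet{AL23} uses only the current signal at each node, so signals off the Hider's path do not affect its payoff. Their Hider strategy keeps its guarantee when he uses fair coins off his path: given that he is beyond a node, earlier signals say nothing about his branch there. Since $0\le D\le\mu$,
\begin{equation}\label{eq:V0}
2q\mu\le V_0\le\mu .
\end{equation}

Gal's \emph{Equal Branch Density} distribution $x^*$ on the leaves divides probability between the branches at each node in proportion to their lengths. For a given tour, write $v'\preceq v$ if the leaf $v'$ is first reached no later than the leaf $v$. We record a standard property of $x^*$.

\begin{lemma}\label{lem:EBD}
For every tour and every leaf $v$, we have $T(v)\ge\mu\sum_{v'\preceq v}x^*(v')$.
\end{lemma}

\begin{proof}
It suffices to show that a subtree containing $O$ and leaves of $Q$ of total weight $y>0$ has length at least $\mu y$. This is clear for a single arc, and we use induction. If $O$ is a branch node, add the inequalities for its two branches. If $O$ has one arc, of length $\ell$, the length is at least $\ell+(\mu-\ell)y\ge\mu y$.
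\end{proof}

From now on $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p$ unless we say otherwise.

\section{A Lower Bound for All Trees}

We first describe the Hider strategies. In this section we also allow nodes with one child; these carry no signal and contribute nothing to the sums and products below. Let $x$ be a positive probability distribution on the leaves, and let $x(u)$ be the weight of the leaves at or beyond $u$. The \emph{split} at a branch node $w$ with children $w_1,w_2$ is $a=(a_1,a_2)$, where $a_i=x(w_i)/x(w)$. For $s,i\in\{1,2\}$, put $p_{si}=p$ if $s=i$ and $p_{si}=q$ otherwise.

\begin{definition}
A \emph{product strategy} is given by positive probability vectors $\lambda=(\lambda_1,\lambda_2)$ and $r=(r_1,r_2)$ at each branch node. The Hider selects his leaf by starting at $O$ and taking child $i$ with probability $\lambda_i$. At each branch node off his path, he independently chooses signal $s$ with probability $r_s$. At a node whose signal is $s$, we write
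\[
\pi_i=\frac{p_{si}\lambda_i}{r_s}.
\]
Given the vector $\sigma$ of all signals, $\pi(u)$ is the product of the factors $\pi_i$ along the path from $O$ to $u$.
\end{definition}

Let $P_0$ be the distribution under which all the signals are independent with laws $r$. The probability that the leaf is $v$ and the signals are $\sigma$ is $P_0(\sigma)\pi(v)$. So if the Searcher's times are $T_\sigma$ when the signals are $\sigma$, then
\begin{equation}\label{eq:payoff}
\E[T]=\sum_\sigma P_0(\sigma)\sum_v\pi(v)T_\sigma(v).
\end{equation}
We will bound the inner sum for each $\sigma$ separately. We use two product strategies: strategy A gives the bound in terms of $k$, and strategy B the bound in terms of $N$. The next lemma is the reason why uneven splits do not help the Searcher.

\begin{lemma}\label{lem:split}
In each of the following two cases, there are smooth functions $\lambda,r,\rho$ of $a_1\in(0,1)$ for which the stated identities hold for both signals $s$.
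\begin{itemize}
\item[(A)] $\pi_1+\pi_2=1$ and $(\pi_1a_1)^\theta+(\pi_2a_2)^\theta=\rho$.
\item[(B)] $(\pi_1a_1^\alpha)^{1/2}+(\pi_2a_2^\alpha)^{1/2}=\rho$.
\end{itemize}
In both cases $\lambda=r=(1/2,1/2)$ at $a_1=1/2$. On every compact subinterval of $(0,1)$ we have $\ln\rho\ge c\,(a_1-1/2)^2$, where $c>0$ may depend on the subinterval.
\end{lemma}

\begin{proof}
(A) Put $t=1/\theta>2$ and $\tau=\frac\theta2\ln(p/q)$. We first define everything in terms of a parameter $y\in(-\tau,\tau)$. Let $r$ be the probability vector with $r_1/r_2=e^{2ty}$, and let
\[
\lambda_1=\frac{pr_1-qr_2}{p-q},\qquad \lambda_2=\frac{pr_2-qr_1}{p-q}.
\]
These are positive and sum to $1$. Since $p^2-q^2=p-q$, we have $r_s=\sum_ip_{si}\lambda_i$, so $\pi_1+\pi_2=1$. Define $b_1,b_2>0$ by
\[
(\lambda_1b_1)^\theta=\frac{(pr_1)^\theta-(qr_2)^\theta}{p^{2\theta}-q^{2\theta}},\qquad
(\lambda_2b_2)^\theta=\frac{(pr_2)^\theta-(qr_1)^\theta}{p^{2\theta}-q^{2\theta}} .
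\]
Substitution gives $\sum_i(p_{si}\lambda_ib_i)^\theta=r_s^\theta$, that is,
\begin{equation}\label{eq:b}
(\pi_1b_1)^\theta+(\pi_2b_2)^\theta=1\qquad(s=1,2).
\end{equation}
Let
\[
\Psi(\xi)=\frac{(2\sinh\xi)^t}{2\sinh t\xi},\qquad\text{so that}\qquad
\Psi'(\xi)=t\,2^{t-1}\,\frac{(\sinh\xi)^{t-1}\sinh((t-1)\xi)}{(\sinh t\xi)^2}>0
\]
for $\xi>0$, and $\Psi(0+)=0$. For $z_1>z_2>0$ we have $(z_1^\theta-z_2^\theta)^t/(z_1-z_2)=\Psi(\frac\theta2\ln(z_1/z_2))$. Hence
\[
b_1=\frac{\Psi(\tau+y)}{\Psi(2\tau)},\qquad b_2=\frac{\Psi(\tau-y)}{\Psi(2\tau)} .
\]
Set $S(y)=b_1+b_2$ and $a_i=b_i/S(y)$. As $\Psi'>0$ and $\Psi(0+)=0$, the map $y\mapsto a_1$ is a diffeomorphism onto $(0,1)$ taking $0$ to $1/2$. By (\ref{eq:b}), the second identity in (A) holds with $\rho=S(y)^{-\theta}$. The function $S$ is even. It therefore remains to show that $S(0)=1$, that $S''(0)<0$, and that $S<1$ on $(0,\tau)$.

At $y=0$ we have $b_1=b_2$, and (\ref{eq:b}) reads $(p^\theta+q^\theta)b_1^\theta=1$. So $S(0)=1$ by (\ref{eq:exponents}). Also $S(\tau-)=1$. The sign of $S'(y)$ is that of
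\[
F(y)=\ln\Psi'(\tau+y)-\ln\Psi'(\tau-y).
\]
Let $\omega(\xi)=\xi^3\cosh\xi/\sinh^3\xi$. The inequality $\omega'(\xi)<0$ is equivalent to $3\sinh z<z(2+\cosh z)$ with $z=2\xi$, which follows by comparing power series. Thus $\omega$ is decreasing, and as $t>2$,
\[
(\ln\Psi')'''(\xi)=\frac2{\xi^3}\Bigl[(t-1)\omega(\xi)+\omega((t-1)\xi)-2\omega(t\xi)\Bigr]>0 .
\]
It follows that $F''>0$ on $(0,\tau)$, while $F(0)=0$. If $F'(0)\ge0$, then $S$ would be strictly increasing on $(0,\tau)$, contradicting $S(0)=S(\tau-)$. So $F'(0)<0$, which is equivalent to $S''(0)<0$. By convexity $F$ changes sign at most once on $(0,\tau)$. Thus $S$ first strictly decreases and then strictly increases to $1$, as required.

(B) Let $A$ be the matrix with entries $A_{si}=(p_{si}a_i^\alpha)^{1/2}$, and let $\rho$ be its largest singular value. Since $A$ is positive, $\rho$ is simple, and its right and left unit singular vectors can be taken positive and smooth in $a_1$. Write them as $(\sqrt{\lambda_i})$ and $(\sqrt{r_s})$. The equation $\sum_iA_{si}\sqrt{\lambda_i}=\rho\sqrt{r_s}$ is the identity (B). By symmetry $\lambda=r=(1/2,1/2)$ at $a_1=1/2$.

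The matrix $A^{\mathsf T}A$ has diagonal entries $a_i^\alpha$ and off-diagonal entries $2\sqrt{pq}\,(a_1a_2)^{\alpha/2}$. Put $h=\ln(a_2/a_1)$ and $f(h)=\ln((1+e^h)^\alpha-1)$. Then $e^{f(0)}=2\sqrt{pq}$ and
\[
\det(I-A^{\mathsf T}A)=(a_1a_2)^\alpha\bigl(e^{f(h)+f(-h)}-e^{2f(0)}\bigr).
\]
We have $f''<0$, because
\[
\frac{\alpha}{f'(h)}=1-\zeta\int_0^1(1+ze^h)^{-\alpha}\,dz
\]
has positive derivative. So the determinant is at most $-c\,(a_1-1/2)^2$ on a compact subinterval. The smaller eigenvalue of $A^{\mathsf T}A$ is at most $a_1^\alpha$, so it lies in $[0,1)$. Therefore $\rho^2-1\ge c\,(a_1-1/2)^2$, which gives the claim.
\end{proof}

At very uneven splits the Hider will use a simpler rule. The next lemma combines the two rules. It also supplies an auxiliary distribution $\nu$ and a ``clock'' $J$, which are used only in the analysis.

\begin{lemma}\label{lem:local}
Put $\eta=\gamma$ in case A and $\eta=\zeta$ in case B. In each case there are constants $\kappa\in\mathbb R$ and $H\ge1$, depending only on $p$, with the following property. For every split $a$ we can choose $\lambda$ and $r$, and then for each signal a positive probability vector $\nu=(\nu_1,\nu_2)$ and numbers $J_1,J_2\ge0$, so that (i)--(iii) below hold. Here
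\[
Y_i=\ln\frac{\pi_i}{a_i},\qquad Z_i=Y_i-\kappa J_i,\qquad
G_i=\ln\frac{\sqrt{\pi_ia_i}}{\nu_i}+\frac\eta2J_i,
\]
and $\langle X\rangle$ means $\nu_1X_1+\nu_2X_2$.
\begin{itemize}
\item[(i)] $|Y_i|\le H$ and $J_i\le H$.
\item[(ii)] $\langle G\rangle\ge0$, \ $\langle Z^2\rangle\le H\langle J\rangle$ \ and \ $\langle Z\rangle^2\le H\langle J\rangle\langle G\rangle$.
\item[(iii)] In case A, $\pi_1+\pi_2=1$ and $J_i\le\ln(1/\nu_i)$. In case B, $J_i\le\ln(1/a_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Lambda=\max\{1,(2+2/q)/\eta\}$. First suppose $a_1,a_2\ge e^{-\Lambda}$. Take $\lambda,r,\rho$ from Lemma~\ref{lem:split}, and put
\begin{align*}
\nu_i&=(\pi_ia_i)^\theta/\rho, & J_i&=\ln(1/\nu_i) &&\text{in case A},\\
\nu_i&=(\pi_ia_i^\alpha)^{1/2}/\rho, & J_i&=\ln(1/a_i) &&\text{in case B}.
\end{align*}
Then (iii) holds. We have $G_i=(\ln\rho)/(2\theta)$ in case A and $G_i=\ln\rho$ in case B, so $\langle G\rangle\ge c\,(a_1-1/2)^2$. Let $\kappa$ be the value of $\langle Y\rangle/\langle J\rangle$ at $a_1=1/2$, which by symmetry is the same for both signals. All these quantities are smooth on the compact interval under consideration. Hence $Y_i,J_i,Z_i$ are bounded, $\langle J\rangle\ge c$, and $|\langle Z\rangle|\le C|a_1-1/2|$. This gives (i) and (ii) for large $H$.

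Now suppose that $a_2<e^{-\Lambda}$; the remaining case is symmetric. Take
\[
\lambda=\nu=a,\qquad r_s=p_{s1}a_1+p_{s2}a_2,\qquad J_1=0,\qquad J_2=\Lambda .
\]
Again (iii) holds. Since $Y_i=\ln(p_{si}/r_s)$ and $p_{si},r_s\ge q$, we have $|Y_1|\le a_2/q$ and $|Y_2|\le1/q$. Therefore
\[
\langle J\rangle=\Lambda a_2,\qquad
\langle G\rangle=\tfrac12\bigl(\langle Y\rangle+\eta\Lambda a_2\bigr)\ge a_2,\qquad
|\langle Z\rangle|\le Ca_2,\qquad \langle Z^2\rangle\le Ca_2 .
\]
These give (i) and (ii) for large $H$.
\end{proof}

Strategies A and B are the product strategies given by Lemma~\ref{lem:local}. Fix one of them and fix all the signals. Let $\nu(u)$ be the product of the $\nu_i$ along the path to $u$, and let $J(u),Y(u),Z(u),G(u)$ be the corresponding sums. Thus
\begin{equation}\label{eq:paths}
Y(u)=\ln\frac{\pi(u)}{x(u)},\qquad \sqrt{\pi(u)x(u)}=\nu(u)\,e^{G(u)-\eta J(u)/2}.
\end{equation}
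A \emph{cut} $\cut$ is a set of nodes that meets every path from $O$ to a leaf exactly once. The numbers $\nu(u)$ form a probability distribution on any cut. Define
\[
\Phi(\cut)=\sum_{u\in\cut}\sum_{u'\in\cut}\min\{\pi(u)x(u'),\,\pi(u')x(u)\}.
\]
This will measure the unavoidable cost of searching the subtrees at the nodes of $\cut$ one after another.

\begin{proposition}\label{prop:cut}
Let $U$ be a random node of a cut $\cut$, with distribution $\nu$. If $L\ge1$ and $\E(J(U)-L)^+\le1$, then $\Phi(\cut)\ge c\,e^{-\eta L}/\sqrt L$.
\end{proposition}

\begin{proof}
Generate $U$ by walking from $O$ with transition probabilities $\nu_i$ until the cut is reached. In the following sums, $w$ ranges over the branch nodes strictly before the cut. Put
\[
g=\E G(U)=\sum_w\nu(w)\langle G\rangle_w\ge0,\qquad \Delta=\E(L-J(U))^+ .
\]
By hypothesis,
\[
\sum_w\nu(w)\langle J\rangle_w=\E J(U)\le L+1-\Delta\le2L,\qquad \E|J(U)-L|\le\Delta+1 .
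\]
Write $Z(U)$ as a martingale plus the sum of the conditional means $\langle Z\rangle_w$ along the walk. By Lemma~\ref{lem:local}(ii), the martingale has second moment at most $\sum_w\nu(w)\langle Z^2\rangle_w\le2HL$. By the same lemma and the Cauchy--Schwarz inequality, $\sum_w\nu(w)|\langle Z\rangle_w|\le\sqrt{2HLg}$. Since $Y-\kappa L=Z+\kappa(J-L)$ and $\sqrt g\le1+g$,
\[
\E|Y(U)-\kappa L|\le\sqrt{2HL}\,(2+g)+|\kappa|(\Delta+1).
\]
Choose $\varepsilon=\varepsilon_0/\sqrt L$, with a constant $\varepsilon_0>0$ such that $\varepsilon_0\sqrt{2H}\le1$ and $\varepsilon_0|\kappa|\le\eta/2$. By (\ref{eq:paths}) and Jensen's inequality,
\begin{align}
\sum_{u\in\cut}\sqrt{\pi(u)x(u)}\,e^{-\varepsilon|Y(u)-\kappa L|}
&\ge\exp\Bigl(g-\frac\eta2(L+1-\Delta)-(2+g)-\frac\eta2(\Delta+1)\Bigr)\notag\\
&=e^{-2-\eta}e^{-\eta L/2}.\label{eq:jensen}
\end{align}
For each integer $m$, let $W_m$ be the sum of $\sqrt{\pi(u)x(u)}$ over the $u\in\cut$ with $\lfloor Y(u)-\kappa L\rfloor=m$. Since $\varepsilon\le1$, the left side of (\ref{eq:jensen}) is at most
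\[
e\sum_mW_me^{-\varepsilon|m|}\le e\,(1+1/\varepsilon)^{1/2}\Bigl(\sum_mW_m^2\Bigr)^{1/2}.
\]
Hence $\sum_mW_m^2\ge c\,e^{-\eta L}/\sqrt L$. Finally,
\[
\min\{\pi(u)x(u'),\pi(u')x(u)\}=\sqrt{\pi(u)x(u)}\,\sqrt{\pi(u')x(u')}\;e^{-|Y(u)-Y(u')|/2},
\]
so $\Phi(\cut)\ge e^{-1/2}\sum_mW_m^2$.
\end{proof}

We now come to the main theorem.

\begin{theorem}\label{thm:lower}
For every $p\in(1/2,1)$ there is $c>0$ such that, for every tree $Q$ of length $\mu$ with $N$ leaves and every $k\in\{0,1,\dots,\infty\}$,
\[
V_k(Q)\ge\frac{c\,\mu}{\Gamma(k,N)} .
\]
This remains true if the Searcher is shown all the signals before she starts.
\end{theorem}

\begin{proof}
We prove a bound for each of the two terms in $\Gamma$.

\emph{The bound in terms of $k<\infty$.} The Hider uses strategy A with $x=x^*$. Fix the signals and any tour with at most $k$ re-entries, and let
\begin{equation}\label{eq:R}
R=\sum_v\sum_{v'\preceq v}\pi(v)x(v').
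\end{equation}
By (\ref{eq:payoff}) and Lemma~\ref{lem:EBD}, it is enough to show that $R\ge c\,(k+2)^{-\gamma}/\sqrt{\ln(k+2)}$.

Call a node \emph{interrupted} if it is not a leaf and the arc into it, or some arc beyond it, is re-entered. Let $\cut$ consist of the first uninterrupted node on each path from $O$ to a leaf. For each $u\in\cut$, the leaves at or beyond $u$ are consecutive in the order $\preceq$. Since $\pi_1+\pi_2=1$, the value of $\pi$ at any node is the sum of its values at the leaves at or beyond that node. So the pairs of leaves belonging to two distinct nodes $u,u'\in\cut$ contribute either $\pi(u)x(u')$ or $\pi(u')x(u)$ to $R$.

Next consider the pairs belonging to a single $u\in\cut$. We have
\[
\pi(u)x(u)=\sum_v\pi(v)x(v)+\sum_w\bigl[\pi(w_1)x(w_2)+\pi(w_2)x(w_1)\bigr],
\]
where $v$ and $w$ range over the leaves and the branch nodes at or beyond $u$. The first sum occurs in $R$. At each $w$ one branch is finished before the other is begun, so one of the two terms in each bracket also occurs in $R$. The ratio of these terms is $e^{Y_1-Y_2}\in[e^{-2H},e^{2H}]$. Altogether,
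\begin{equation}\label{eq:RPhi}
R\ge\frac{\Phi(\cut)}{1+e^{2H}} .
\end{equation}

The cut may have many more than $k$ nodes, but we can still bound its clock. Let $y\ge0$. If $J(U)>y+H$, then the parent of $U$ is an interrupted node with $J>y$. Consider the interrupted nodes with $J>y$ that have no proper ancestor of this kind. None lies beyond another, so they account for distinct re-entered arcs, and there are at most $k$ of them. Each has $\nu(u)\le e^{-J(u)}<e^{-y}$ by Lemma~\ref{lem:local}(iii). Hence
\[
\Pr(J(U)>y+H)\le ke^{-y}.
\]
With $L=H+\ln(k+2)$, this gives $\E(J(U)-L)^+\le\int_0^\infty e^{-z}dz=1$. Proposition~\ref{prop:cut} and (\ref{eq:RPhi}) now give the required bound on $R$.

\emph{The bound in terms of $N$.} Number the leaves so that $x^*(v_1)\ge\dots\ge x^*(v_N)$. These weights sum to $1$, and $\sum_{M=1}^NM^{\zeta-1}\le N^\zeta/\zeta$. So for some $M$,
\begin{equation}\label{eq:M}
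Mx^*(v_M)\ge\zeta\,(M/N)^\zeta .
\end{equation}
Let $Q'$ be the subtree spanned by $O,v_1,\dots,v_M$, and let $x$ be uniform on its $M$ leaves. The Hider uses strategy B on $Q'$. At a branch node of $Q$ with only one child in $Q'$, he lets the signal point to that child independently with probability $p$ when the node is off his path, just as it does when the node is on his path. Outside $Q'$ he uses fixed signals. These additional signals are independent of his leaf and of the other signals, so they serve the Searcher only as randomization.

Fix the signals and any tour, and define $R$ by (\ref{eq:R}) on the leaves of $Q'$. By Lemma~\ref{lem:EBD},
\[
\sum_v\pi(v)T(v)\ge\mu Mx^*(v_M)R .
\]
Let $\cut$ be the set of leaves of $Q'$. Then $R\ge\Phi(\cut)/2$. By Lemma~\ref{lem:local}(iii), $J(v)\le\ln(1/x(v))=\ln M$ for all $v\in\cut$. Proposition~\ref{prop:cut}, with $L=1+\ln M$, gives $R\ge cM^{-\zeta}/\sqrt{1+\ln M}$. By (\ref{eq:payoff}) and (\ref{eq:M}), the expected search time is at least $c\mu N^{-\zeta}/\sqrt{\ln(N+1)}$.

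Both arguments allowed the tour to depend on the whole vector of signals, which proves the last assertion.
\end{proof}

Neither Hider strategy depends on $k$. He can therefore guarantee the bound for all $k$ at once, with half the constant, by choosing between them with a fair coin.

\section{Perfect Binary Trees}

We now show that Theorem~\ref{thm:lower} is sharp, including its logarithmic factors. The tree $B_n$ has $N=2^n$ leaves and length $\mu=2^{n+1}-2$.

\begin{theorem}\label{thm:upper}
For every $p\in(1/2,1)$ there is $C$ such that $V_k(B_n)\le C\mu/\Gamma(k,2^n)$ for all $n\ge1$ and all $k\in\{0,1,\dots,\infty\}$.
\end{theorem}

\begin{proof}
Put $\hat p=(p/2)^\theta$ and $\hat q=(q/2)^\theta$, so that $\hat p+\hat q=1$ and $\hat q<1/2$. If $k<4/\hat q^2$, the claim follows from $V_k\le V_0\le\mu$. The case $k=\infty$ follows from the finite case by taking $k$ large. So assume $4/\hat q^2\le k<\infty$, and let $K=\hat q^2k/2\ge2$.

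\emph{The strategy.} A node $u$ has \emph{type} $(i,j)$ if its word has $i$ plus signs and $j$ minus signs. Put $\nu(u)=\hat p^{\,i}\hat q^{\,j}$. Call $u$ \emph{heavy} if $\nu(u)>1/K$, and call it a \emph{block} if it is not heavy but its parent is. Every leaf is either heavy, or at or beyond exactly one block. A block satisfies
\begin{equation}\label{eq:block}
\hat q/K<\nu(u)\le1/K .
\end{equation}
The search consists of rounds. Each round is a depth-first tour of the subtree spanned by $O$ and a set of targets. First come the \emph{leaf rounds}: for $j=0,1,\dots,n$ in turn, the targets are the heavy leaves of type $(n-j,j)$. Then come the \emph{block rounds}: for $d=n,n-1,\dots,1$ in turn, the targets are the leaves at or beyond blocks of depth $d$. Empty rounds are skipped.

Whether a node is visited in a round depends only on its word, which the Searcher knows on reaching its parent. So she can carry out the strategy. The letters of the Hider's word are independently $+$ with probability $p$, whatever he does, so the estimates below hold against all his strategies.

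\emph{The number of re-entries.} For $0<y<1$, the nodes of the infinite binary tree with $\nu>y$ form a finite subtree. Their children outside this subtree outnumber them by one. Each such child has $\nu>\hat qy$, and these values sum to $1$. So there are at most $1/(\hat qy)$ nodes with $\nu>y$, and at most $K/\hat q$ blocks.

Arcs into or beyond a block are entered only once. For a heavy node $u$, let $m(u)$ be the number of integers $m\ge0$ with $\nu(u)\hat p^{\,m}>1/K$. Heavy nodes beyond $u$ are at most $m(u)-1$ arcs from it. So the arc into $u$ is used in at most $m(u)$ leaf rounds and at most $m(u)$ block rounds. The number of re-entries is therefore at most
\[
2\sum_um(u)=2\sum_{m\ge0}\#\Bigl\{u:\nu(u)>\frac1{K\hat p^{\,m}}\Bigr\}
\le2\sum_{m\ge0}\frac{K\hat p^{\,m}}{\hat q}=\frac{2K}{\hat q^2}=k .
\]

\emph{The lengths of the rounds.} Let $d=i+j\ge1$. The number of nodes on the paths from $O$ to the nodes of type $(i,j)$ is
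\begin{equation}\label{eq:count}
\sum_{i'\le i}\sum_{j'\le j}\binom{i'+j'}{j'}=\binom{d+2}{j+1}-1\le\frac{C_z}{\sqrt d\,(1-z)^iz^j}
\end{equation}
for any fixed $z\in(0,1)$. The inequality is the usual $O(1/\sqrt d)$ bound on a binomial probability. If $z<1/2$, summing a geometric series shows that leaf rounds $0,\dots,j$ are finished by time
\begin{equation}\label{eq:leaf}
\frac{C_z}{\sqrt n\,(1-z)^{n-j}z^j}.
\end{equation}
Taking $z=\hat q$ and the last heavy type, we see that all the leaf rounds together take time at most $CK/\sqrt n$.

If there is a block at depth $d$, then $\hat q^{\,d}\le1/K$, so $n\ge d\ge c\ln K$. By (\ref{eq:block}) and $\hat p>\hat q$, the blocks at depth $d$ have a bounded number of types. Applying (\ref{eq:count}) with $z=\hat q$ to each type, the paths to these blocks contain at most $CK/\sqrt{\ln K}$ nodes. Each of these blocks has fewer than $2^{n-d+1}$ arcs beyond it, so their round takes time at most $C2^{n-d}K/\sqrt{\ln K}$. Adding the leaf rounds and the earlier block rounds, the round for depth $d$ is finished by time
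\begin{equation}\label{eq:round}
C\,2^{n-d}K/\sqrt{\ln K}.
\end{equation}

\emph{The expected search time.} The Hider is at or beyond a given block $u$, of type $(i,j)$ and depth $d$, with probability
\[
p^iq^j=2^d\nu(u)^{1/\theta}\le2^dK^{-1/\theta}.
\]
Multiply this by (\ref{eq:round}) and sum over at most $K/\hat q$ blocks. Their contribution to the expected time is at most $C2^nK^{-\gamma}/\sqrt{\ln K}$.

For the heavy leaves, use (\ref{eq:leaf}) with $z=\sqrt q/(\sqrt p+\sqrt q)$. Their contribution is at most
\[
\frac C{\sqrt n}\sum_{j=0}^n\binom nj\Bigl(\frac p{1-z}\Bigr)^{n-j}\Bigl(\frac qz\Bigr)^j
=\frac{C(\sqrt p+\sqrt q)^{2n}}{\sqrt n}=\frac{C2^nN^{-\zeta}}{\sqrt n}.
\]
The sum of the two contributions is at most $C\mu/\Gamma(k,N)$.
\end{proof}

\begin{corollary}
Fix $p\in(1/2,1)$. For all $N\ge2$ and $k\in\{0,1,\dots,\infty\}$,
\[
c\,\Gamma(k,N)\le\sup_Q\frac{V_0(Q)}{V_k(Q)}\le C\,\Gamma(k,N),
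\]
where the supremum is over all trees with at most $N$ leaves.
\end{corollary}

\begin{proof}
The upper bound follows from (\ref{eq:V0}) and Theorem~\ref{thm:lower}. For the lower bound, apply (\ref{eq:V0}) and Theorem~\ref{thm:upper} with $n=\lfloor\log_2N\rfloor$.
\end{proof}

The two theorems also show how much spare tour length is useful on $B_n$. With $k=\lceil N^{\zeta/\gamma}\rceil$ re-entries, $V_k$ is within a constant factor of the unrestricted value $V_\infty$. If $k=o(N^{\zeta/\gamma})$, then $V_k/V_\infty\to\infty$. Since $\zeta<\gamma$, the extra length needed is a vanishing fraction of the length of a depth-first tour.

\section{The Assumptions on the Signals}

We finish by showing that both assumptions on the signals matter. First, the gain in Theorem~\ref{thm:upper} depends on the independence of the errors.

\begin{proposition}
Suppose the Hider may also choose the joint distribution of the signals on his path, subject to each being correct with probability $p$. Then on any tree, no Searcher strategy guarantees less than $V_0/2$, even with $k=\infty$. If all leaves are equally far from $O$, none guarantees less than $V_0$.
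\end{proposition}

\begin{proof}
Let the Hider use $x^*$. Independently of his leaf, with probability $2q$ he makes all the signals independent fair coins, and otherwise he makes all those on his path correct. Each signal on his path is then correct with probability $q+(1-2q)=p$. In the first event the signals carry no information, and by \citet{Gal79} every route has expected search time at least $\mu$ against $x^*$. So he guarantees
\[
2q\mu+(p-q)\sum_vx^*(v)\,d(O,v).
\]
This equals (\ref{eq:AL}) if all leaves are equally far from $O$. In general it is at least $2q\mu$, and he can also guarantee $D$ by choosing a farthest leaf. The larger of these is at least $V_0/2$.
\end{proof}

Second, Theorem~\ref{thm:lower} needs the Hider to control the signals off his path. On perfect trees strategies A and B use fair coins there, but on other trees fair coins can reveal his position.

\begin{example}
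Let $Q$ consist of a path of $N-1$ branch nodes starting at $O$ and joined by arcs of length zero. Attach a unit leaf arc at each of these nodes and a second one at the last, and number the leaves $v_1,\dots,v_N$ in order. Suppose the signals off the Hider's path are known to be independent fair coins.

With $k=\infty$, the Searcher reads all the signals at no cost and visits the leaves in decreasing order of the likelihoods $P(\sigma\mid v_i)$. For $i\ne j$, there are $|i-j|-1$ signals that are fair under one of $v_i,v_j$ and have accuracy $p$ under the other. So if the Hider is at $v_i$, the probability that $v_j$ is visited before $v_i$ is at most
\[
\sum_\sigma\sqrt{P(\sigma\mid v_i)P(\sigma\mid v_j)}\le\bigl(\sqrt{p/2}+\sqrt{q/2}\bigr)^{|i-j|-1}.
\]
Summing over $j$, the expected search time is bounded independently of $N$, whereas $\mu/\Gamma(\infty,N)\to\infty$.
\end{example}

\section{Conclusion}

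We have determined, up to a factor depending only on $p$, the largest improvement on the value of Alpern and Lidbetter that $k$ re-entries can give, when errors are independent and the Hider controls the signals off his path. The improvement grows like $k^\gamma\sqrt{\log k}$ until it reaches the order $N^\zeta\sqrt{\log N}$, and perfect binary trees attain it throughout. We have not tried to optimize the constants, and the exact value $V_k(Q)$ of a general tree remains open for $k\ge1$. It would also be interesting to find the corresponding trade-off on networks with cycles, with the budget measured from the length of a Chinese Postman Tour.

\end{document}
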